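\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\tr}{\mathsf{Tr}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On the Minimax Error of One-Pass Spectrum and Schatten $p$-Norm Estimation with Gaussian Sketching Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kong and Valiant estimate the spectrum of a $d\times d$ covariance matrix by averaging over increasing cycles of samples. We show that estimators built from such cycles are rate optimal among all algorithms that read $n$ Gaussian samples once and have subquadratic memory. Fix $\delta\in(0,1)$. For covariances of norm at most one, $n\le d^{2-\delta}$, and any memory between $Cd\log d$ and $d^{2-\delta}$ bits, the minimax error per eigenvalue is of order
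$\varrho=\log(1+\sqrt{d\log d/n})/\log d$.
For $n\asymp d$ this is the Kong--Valiant rate $\log\log d/\log d$. When $p$ is not an even integer and $n\le c_\delta d\log d$, the minimax error for the normalized $p$-th power of the Schatten $p$-norm is of order $\varrho^p$. At the upper end of that range, an estimator that stores all samples has polynomially small error.
\end{abstract}

\section{Introduction}

Let $B$ be a real $d\times d$ matrix, and let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $S=BB^\top$. For $p>0$, the Schatten $p$-norm of $B$ is given by $\|B\|_p^p=\tr(S^{p/2})$. Suppose that we observe only the columns $x_i=Bw_i$, $i\le n$, of a sketch, where the $w_i$ are independent standard Gaussian vectors. Equivalently, we observe $n$ samples of $N(0,S)$. For an integer $k\le n$, the average over increasing cycles
\begin{equation}\label{eq:KV}
V_n^k=\binom nk^{-1}\sum_{i_1<\dots<i_k}\langle x_{i_1},x_{i_2}\rangle\langle x_{i_2},x_{i_3}\rangle\cdots\langle x_{i_k},x_{i_1}\rangle
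\end{equation}
has mean $\|B\|_{2k}^{2k}$. Kong and Valiant \cite{KV} introduced it in order to recover the whole spectrum from its moments. For $n\asymp d$ and $\|B\|\le1$, their Theorem~2 gives an error of $O(\log\log d/\log d)$ per eigenvalue. Horesh, Kalantzis, Lu and Nowicki \cite{HKLN} and Chu and Cortinovis \cite{CC} later refined the analysis of the variance of \eqref{eq:KV}, in particular its dependence on $k$. This dependence decides how many moments can be used.

The ordering in \eqref{eq:KV} was imposed for computational reasons, and it retains only one in $k!$ of the tuples of distinct indices. In exchange, an increasing product can be built while the samples arrive. We ask whether any algorithm that cannot store the sketch does better.

The main result of this paper is that none does, up to constant factors. Put
\begin{equation}\label{eq:rate}
\varrho(n,d)=\frac{\log\big(1+\sqrt{d\log d/n}\,\big)}{\log d}.
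\end{equation}
Fix $\delta\in(0,1)$, assume $\|B\|\le1$, and allow one pass over the samples with $s$ bits of memory, where $C_0d\log d\le s\le d^{2-\delta}$. Theorem~\ref{thm:spec} shows that the minimax error for the spectrum is of order $\varrho(n,d)$ for every $n\le d^{2-\delta}$. This is $\log\log d/\log d$ for $n\asymp d$, and $\sqrt{d/(n\log d)}$ for $n\ge d\log d$. Theorem~\ref{thm:schatten} shows that the minimax error for $d^{-1}\|B\|_p^p$ is of order $\varrho(n,d)^p$ when $p$ is not an even integer and $n\le c_\delta d\log d$. Both rates are attained by a randomized weighted sum of increasing cycles that stores a few vectors. Raising the memory from $C_0d\log d$ to $d^{2-\delta}$ bits therefore gains at most a constant factor. Storing the entire sketch can gain much more: at $n=\lfloor c_\delta d\log d\rfloor$ it lowers the error for the Schatten norm from order $(\log d)^{-p}$ to a negative power of $d$ (Proposition~\ref{prop:full}).

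Most of the paper concerns the lower bounds. They rest on Theorem~\ref{thm:poly}, which describes how the acceptance probability of a one-pass algorithm depends on a single eigenvalue with a random eigenvector. Up to a negligible error, it is a polynomial whose $j$-th coefficient is at most $d\,r^{-j}$, with $r\asymp\sqrt{d\log d/n}$. The restriction on memory supplies the logarithm in $r$. The coefficients are bounded by a recursion in Section~\ref{sec:rec}, and the remainder by a likelihood estimate in Section~\ref{sec:lik}. Exchanging the eigenvalues one at a time then shows that spectra drawn from two laws with sufficiently many common moments cannot be told apart.

The closest earlier lower bound known to us is that a fixed moment $\tr(S^k)$ requires $n\gtrsim d^{1-2/k}$ samples \cite{LNW,KV}. It gives no information when $n\ge d$. Recent results on linear sketches of Schatten norms \cite{Yang} and on spectra of quantum states \cite{BST} concern other models of observation. Memory lower bounds are known for finding correlations and planted structures \cite{DS,DH,GHPS,MST}, and a logarithmic loss is known for Oja's algorithm for a leading eigenvector \cite{Dey}. We use several existing ideas. Following the weight of a likelihood at each degree, batch by batch, is inspired by Kapralov and Krachun \cite{KK}. A factorial cost of following paths in time order appears for graph streams in \cite{CKKP}. Moment matching priors come from \cite{LNS,CL}, and recovery from Chebyshev moments from \cite{BKM,MMRS}. Proposition~\ref{prop:full} uses the sample splitting construction of \cite{KL}.

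\section{Preliminaries and Notations}

\begin{defn}
A \emph{one-pass algorithm with $s$ bits} has a fixed initial state $m_0$, computes states $m_i=\Phi_i(m_{i-1},x_i)\in\{0,1\}^s$, and returns a function of $m_n$. These maps are arbitrary measurable functions. They may depend on $n$, $d$ and a random seed independent of the data. Only the states are charged to the memory. With the infima taken over such algorithms, define
\[
\cR(n,d,s)=\inf\sup_{\|B\|\le1}\EX\,\frac1d\sum_{i=1}^d|\hat\lambda_i-\lambda_i|,
\qquad
\cR_p(n,d,s)=\inf\sup_{\|B\|\le1}\EX\,\big|\hat t-d^{-1}\|B\|_p^p\big|.
\]
\end{defn}

Both risks are nonincreasing in $n$ and $s$. For sorted vectors, the first loss is the Wasserstein distance $W_1$ between the two empirical measures.

We write $\|\cdot\|$ for the operator norm and $(a)_j=a(a+1)\cdots(a+j-1)$. For complex vectors, $a\cdot b=\sum a_ib_i$, $a^2=a\cdot a$ and $|a|^2=a\cdot\bar a$. The letters $C,c$ denote positive absolute constants, and subscripts $\delta,p$ indicate dependence on these parameters. Throughout, $\delta\in(0,1)$ is fixed and $d$ is sufficiently large. In the lower bounds we take $s=\lfloor d^{2-\delta}\rfloor$. The vector $u$ is uniform on the unit sphere, $g$ is standard real Gaussian, and $\zeta$ is standard complex Gaussian ($\EX|\zeta_i|^2=1$).

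For a polynomial $P$ in the entries of a standard real Gaussian array $X$, put $\cW P(X)=\EX_{X'}P(X+\mathrm iX')$, where $X'$ is an independent copy. The following facts are classical; see \cite{Janson}. The map $\cW$ takes homogeneous polynomials of degree $j$ onto the $j$-th Hermite chaos, and $\EX|\cW P(X)|^2=\EX|P(\zeta)|^2$. Its inverse is $f\mapsto\hat f$, where $\hat f(y)=\EX_gf(g+y)$. For complex symmetric $M,\tilde M$ of norm less than one,
\begin{equation}\label{eq:det}
\EX\Big[e^{\zeta^\top M\zeta/2}\,\overline{e^{\zeta^\top\tilde M\zeta/2}}\Big]=\det(I-M\tilde M^*)^{-1/2}.
\end{equation}
For an entire function $P$, define $\|P\|_{(\tau)}^2=\EX|P(\sqrt\tau\zeta)|^2$. Homogeneous parts of different degrees are orthogonal for this norm.

\begin{lem}\label{lem:wick}
(a) Let $X_0,\dots,X_3$ be independent standard Gaussian arrays and $X=\frac12\sum_iX_i$. If $\tilde P$ is a polynomial and $P(X)=\tilde P(X,X,X,X)$, then
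\[
\cW P(X)=\EX\big[\cW\{\tilde P(2X_0,2X_1,2X_2,2X_3)\}\,\big|\,X\big].
\]
(b) For $0<\epsilon<1$, we have $\|PQ\|_{(\tau)}\le\|P\|_{(\tau/\epsilon)}\|Q\|_{(\tau/(1-\epsilon))}$.
\end{lem}
\begin{proof}
Since $\cW e^{a\cdot X}=e^{a\cdot X-a^2/2}$, part (a) holds for $\tilde P=\exp\sum_ia_i\cdot X_i$. Differentiation in the $a_i$ gives it for polynomials. For (b), take $\tau=1$ and write $\zeta=\sqrt\epsilon\,\zeta'+\sqrt{1-\epsilon}\,\zeta''$ with independent standard complex Gaussian vectors. By the mean value property, $P(\zeta)Q(\zeta)$ is the conditional expectation of $P(\zeta'/\sqrt\epsilon)Q(\zeta''/\sqrt{1-\epsilon})$ given $\zeta$. Apply Jensen's inequality.
\end{proof}

For $0\le\theta<1$ and a matrix $X$ with $b$ rows, let
\[
L_u(X)=(1-\theta)^{-b/2}\exp\Big(-\frac{\theta|Xu|^2}{2(1-\theta)}\Big),\qquad
\cL_j(X,w)=\cW\Big\{\frac{((Xw)^2/2)^j}{j!}\Big\}.
\]
Thus $L_u$ is the likelihood ratio of independent $N(0,I-\theta uu^\top)$ rows against standard ones. By \eqref{eq:det}, $\|\cL_j(\cdot,u)\|_{L^2}^2=(b/2)_j/j!$, which is at most one for a single row. Moreover,
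\begin{equation}\label{eq:series}
L_u(X)=\sum_{j\ge0}(-\theta)^j\cL_j(X,u)\quad\text{in }L^2,
\end{equation}
since the two sides have the same inner product with every exponential. The generating series of the $\cL_j$ factors over the rows. Gaussian integration shows that, for unit vectors $u_1,\dots,u_q$ with Gram matrix $G$,
\begin{equation}\label{eq:gram}
\EX_X\prod_{i=1}^qL_{u_i}(X)=\det\big((1-\theta)I+\theta G\big)^{-b/2}.
\end{equation}

Let $\cE_k(\psi;\mathcal I)$ be the error of best uniform approximation of $\psi$ on an interval $\mathcal I$ by polynomials of degree at most $k$. Let $T_j,U_j$ be the Chebyshev polynomials of the two kinds. We use the following known results.

\begin{itemize}
\item[(F1)] \cite{Janson} If $f_{(j)}$ are the chaos components of $f$ and $0<\tau\le1$, then $\sum_j\tau^j\|f_{(j)}\|_{L^2}^2\le\|f\|_{L^{1+\tau}}^2$.
\item[(F2)] \cite{DSz} A $b\times d$ standard Gaussian matrix satisfies $\|X^\top X-bI\|\le2\sqrt b(\sqrt d+t)+(\sqrt d+t)^2$ with probability at least $1-2e^{-t^2/2}$. Hence the $L^q$ norm of $\|X^\top X-bI\|$ is at most $C\sqrt{d(d+b)}$ for $q\le d$.
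\item[(F3)] \cite{RV} A centered quadratic form with matrix $D$ in standard Gaussian variables has $L^q$ norm at most $C(\sqrt q\|D\|_F+q\|D\|)$ for $q\ge1$.
\item[(F4)] \cite{Meckes} If $\Psi$ is $\ell$-Lipschitz on $SO(d)$ for the Frobenius norm, then $\PR(\Psi>\EX\Psi+t)\le e^{-cdt^2/\ell^2}$ under Haar measure.
\item[(F5)] \cite{LNS,CL} For continuous $\psi$ on a compact interval $\mathcal I$, there are probability measures $\nu_0,\nu_1$ on $\mathcal I$ with the same first $k$ moments and $\int\psi\,d(\nu_1-\nu_0)=2\cE_k(\psi;\mathcal I)$.
\item[(F6)] \cite{Bern} If $p>0$ is not an even integer, then $\cE_k(|x|^p;[-1,1])\asymp_pk^{-p}$ for $k\ge1$. Consequently $\cE_k(x^{p/2};[0,1])\asymp_pk^{-p}$.
\item[(F7)] \cite[Theorem 1]{MMRS} Probability measures on $[-1,1]$ satisfy
$W_1(\mu,\nu)\le C/k+\big(\sum_{j=1}^kj^{-2}(\int T_j\,d(\mu-\nu))^2\big)^{1/2}$.
\end{itemize}

\section{Likelihood Lemma}\label{sec:lik}

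In this section and the next, algorithms are deterministic, and the data are standard Gaussian and independent of $u$. We first bound what a short message about one batch reveals about $u$. Put $c_0=10^{-5}$.

\begin{lem}\label{lem:batch}
Let $X$ have $b$ rows, where $b\theta^2\le c_0d$, and let $m=m(X)$ take at most $2^s$ values. Then $h(m,u)=\EX_X[L_u(X)\mid m]$ satisfies $\EX h^2\le e^{C\sqrt s}$.
\end{lem}
\begin{proof}
Let $\tilde X$ be an independent copy of $X$, and let $\PR(m)$ be the probability of the value $m$. Put
\[
\cK(X,\tilde X)=\EX_uL_u(X)L_u(\tilde X),\qquad \chi=\one\{m(X)=m(\tilde X)\}/\PR(m(X)).
\]
Then $\EX h^2=\EX[\chi\cK]$. There are two cases.

\emph{Case 1: $\theta>1/12$.} Here $b\le d/8$. Take $q=\lceil\sqrt s\rceil\le d/4$, with conjugate exponent $q'$. By concavity, $\EX\chi^{q'}=\sum_m\PR(m)^{2-q'}\le2^{s(q'-1)}$, so $\|\chi\|_{L^{q'}}\le2^{s/q}$. Let $G$ be the Gram matrix of $q$ independent copies of $u$. Since $\det((1-\theta)I+\theta G)\ge(\det G)^\theta\ge\det G$, formula \eqref{eq:gram} gives $\EX\cK^q\le\EX(\det G)^{-b}$. By Gram--Schmidt, $\det G$ is a product of independent $\mathrm{Beta}(\frac{d-i}2,\frac i2)$ variables, $1\le i<q$. Therefore
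\[
\EX(\det G)^{-b}=\prod_{i=1}^{q-1}\prod_{l=1}^b\frac{d-2l}{d-i-2l}\le\prod_{i=1}^{q-1}(1+2i/d)^b\le e^{q^2}.
\]
H\"older's inequality gives $\EX h^2\le2^{s/q}e^q$.

\emph{Case 2: $\theta\le1/12$.} The function $L_u(X)$ is a constant multiple of $e^{u^\top Yu}$, where $Y=-\frac{\theta}{2(1-\theta)}(X^\top X-bI)$. Let $\mathcal T=\{\|Y\|\le d/16\}$ and $\cG=\mathcal T\cap\{\PR(m)\ge2^{-2s}\}$. By (F2) with $t=\sqrt d/10$, we have $\PR(\cG^c)\le2e^{-d/200}+2^{-s}$. By \eqref{eq:gram}, $\EX L_u^4\le e^{4b\theta^2}$. Thus $\EX[L_u^2\one_{\cG^c}]\le1$, and it suffices to bound $\EX[\chi\cK\one_\cG(X)\one_\cG(\tilde X)]$.

For symmetric $H$, the gradient of $\Psi(H)=\log\EX_ue^{u^\top Hu}$ is $\EX_H[uu^\top]$, where $\EX_H$ refers to the tilted law of $u$. This matrix is diagonal in an eigenbasis of $H$. In that basis, integration by parts on the sphere gives
\[
d\,\EX_Hu_i^2=1+2\EX_H\big[u_i^2(H_{ii}-u^\top Hu)\big]\le1+4\|H\|\,\EX_Hu_i^2.
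\]
Hence $\|\nabla\Psi\|_F\le2/\sqrt d$ on the convex set $\|H\|\le d/8$.

Put $Z(X)=\EX_uL_u(X)$, and define $\Delta$ by $\cK(X,\tilde X)=Z(X)Z(\tilde X)e^{\Delta(X,\tilde X)}$. Both $Z$ and $\mathcal T$ are invariant under $X\mapsto XO$ for $O\in SO(d)$. Fix $X,\tilde X\in\mathcal T$. The function $O\mapsto\Delta(X,\tilde XO)$ equals $\Psi(Y+O^\top\tilde YO)$ plus a constant, so it is $\sqrt d$-Lipschitz. Its exponential has Haar mean one, so its own mean is at most zero. By (F4), for $t\ge C$,
\[
\EX\big[\cK\one_{\mathcal T}(X)\one_{\mathcal T}(\tilde X)\one\{\Delta>t\}\big]\le Ce^{-ct^2}.
\]
Also, by \eqref{eq:gram}, $\EX[\chi Z(X)Z(\tilde X)]\le\EX Z^2=\EX(1-\theta^2u_1^2)^{-b/2}\le\EX e^{c_0du_1^2}\le2$. Since $\chi\le2^{2s}$ on $\cG$, the quantity to be bounded is at most $2e^t+C2^{2s}e^{-ct^2}$. Take $t=C\sqrt s$.
\end{proof}

\begin{lem}\label{lem:lik}
Let $m$ be the state of a one-pass algorithm with $s$ bits after it has read the rows of $X$, at most $n$ in number. Put $f(m,u)=\EX_X[L_u(X)\mid m]$ and $l=\lceil2n\theta^2/(c_0d)\rceil$, where $0<\theta<1$. Then, jointly in $(m,u)$,
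\[
\|f\|_{L^{1+2^{-l}}}\le e^{C\sqrt s}.
\]
\end{lem}
\begin{proof}
Split the rows into $l$ batches of size at most $c_0d/\theta^2$, and record the state after each batch. The likelihood ratio of the first $t$ recorded states is $f_t=h_1\cdots h_t$. Conditionally on the earlier states, $h_t$ is as in Lemma~\ref{lem:batch}. Let $\EX'$ be the expectation over the $t$-th state, given $u$ and the earlier states. Since $\EX'h_t=1$, Jensen's inequality gives $\EX'h_t^\beta\le(\EX'h_t^2)^{\beta-1}$ for $1<\beta\le2$. By H\"older's inequality and Lemma~\ref{lem:batch},
\[
\|f_t\|_{L^\beta}\le e^{C\sqrt s(1-1/\beta)}\,\|f_{t-1}\|_{L^{\beta/(2-\beta)}}.
\]
Replacing $\beta$ by $\beta/(2-\beta)$ doubles $1-1/\beta$. Start at $t=l$ with $1-1/\beta=2^{-l}$, and iterate down to $f_0=1$. This gives $\|f_l\|_{L^\beta}\le e^{C\sqrt s}$. Finally, $\beta\ge1+2^{-l}$, and $f$ is a conditional expectation of $f_l$.
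\end{proof}

\section{Recursion Structure of the Likelihood Coefficients}\label{sec:rec}

Assume $d^{1-\delta/100}\le n\le d^3$, and put
\begin{equation}\label{eq:par}
\Lambda=c_1\delta\log d,\quad R=\sqrt{\Lambda d/n},\quad K=\lfloor d^{1-\delta/3}\rfloor,\quad N=\lceil d^{\delta/30}\rceil,\quad b=\lceil n/N\rceil,\quad\tau_*=d^{-\delta/7}.
\end{equation}
Here $c_1$ is a small absolute constant, and the constants $C$ below do not depend on it. For large $d$ we have $\Lambda\ge1$ and $K\le b\le2n/N$. This section proves the following estimate.

\begin{lem}\label{lem:coef}
Let $\phi\in[-1,1]$ be the output of a one-pass algorithm with $s$ bits on the rows of $X$, at most $n$ in number. For every $f\in L^{1+\tau_*}$ on the sphere and every $0\le J\le K$,
\[
\big|\EX[\phi\,f(u)\,\cL_J(X,u)]\big|\le e^{C(J+\Lambda)}R^{-J}\,\|f\|_{L^{1+\tau_*}}.
\]
\end{lem}

The case $J=0$ is immediate, so fix $J\ge1$. Extend $f$ by $f(g)=f(g/|g|)$, which preserves its $L^q$ norms. The polynomial $\cL_J(X,\cdot)$ is homogeneous of degree $2J$, and $\EX|g|^{2J}\ge d^J$. It is therefore enough to bound
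\[
\Theta=d^{-J}\,\EX[\phi\,f(g)\,\cL_J(X,g)].
\]
Split the rows into consecutive batches $X^{(1)},\dots,X^{(N)}$, each with at most $b$ rows. Let $\cF_t$ be generated by the states at the ends of the first $t$ batches. Given $\cF_N$, the batches are independent, and the $t$-th has its conditional law given $\cF_t$. Hence $\Theta$ is the coefficient of $z^J$ in $\EX[\phi f(g)\prod_th_t(g)]$, where $h_t$ is the formal series
\[
h_t(g)=\sum_{j\ge0}(z/d)^j\,\EX[\cL_j(X^{(t)},g)\mid\cF_t].
\]

We absorb the factors $h_t$ one at a time. Let $f_0$ be the sum of the chaos components of $f$ of degree at most $2J$. Given $f_{t-1}$, write $X^{(t)}=\frac12(X_0+X_1+X_2+X_3)$ with independent standard Gaussian matrices. With $e_J(x)=\sum_{j\le J}x^j/j!$, define
\begin{align*}
A(y)&=\cW\Big\{e_J\Big(\frac{2z}d(X_0y)^2\Big)\Big\},\\
Q(y)&=\EX_g\Big[f_{t-1}(g+y)\,\cW\Big\{e_J\Big(\frac{4z}d(X_1g)\cdot(X_2y)\Big)\,e_J\Big(\frac{2z}d(X_3g)^2\Big)\Big\}\Big],
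\end{align*}
where $\cW$ acts on the matrix variables. Define $f_t$ by
\begin{equation}\label{eq:rec}
\hat f_t=\text{the part of degree at most $2J$ in $y$ of }\ \EX[AQ\mid\cF_t].
\end{equation}
Expand $(X(g+y))^2=(Xy)^2+2(Xg)\cdot(Xy)+(Xg)^2$ and apply Lemma~\ref{lem:wick}(a). This shows that $\EX[AQ\mid\cF_t]=\widehat{f_{t-1}h_t}$ modulo $z^{J+1}$. The terms of $\prod_{t'>t}h_{t'}$ of degree at most $J$ in $z$ have degree at most $2J$ in $g$. They are orthogonal to the chaos components discarded in \eqref{eq:rec}. So the coefficient of $z^J$ in $\EX[\phi f_t\prod_{t'>t}h_{t'}]$ does not depend on $t$. At $t=N$ this expression is the polynomial $\EX[\phi\hat f_N(0)]$ in $z$, and Cauchy's estimate gives
\begin{equation}\label{eq:cauchy}
|\Theta|\le R^{-J}\max_{|z|=R}\big(\EX\|\hat f_N\|_{(\tau)}^2\big)^{1/2}\qquad\text{for every }\tau>0.
\end{equation}
From now on $|z|=R$. The memory bound is needed only for the factor $A$.

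\subsection{Calculations for $A$}

\begin{lem}\label{lem:A}
If $m=m(X_0)$ takes at most $2^s$ values, then for every $\tau>0$,
\[
\EX\big\|\EX[A\mid m]\big\|_{(\tau)}^2\le\exp(d\tau^2/N^4).
\]
\end{lem}
\begin{proof}
Let $X'$ be an independent copy of $X_0$, and put $M=\frac{4z}d(X_0+\mathrm iX')^\top(X_0+\mathrm iX')$. Then $A(y)=\EX_{X'}e_J(y^\top My/2)$. Let $\tilde M$ be a copy of $M$ that is conditionally independent of it given $m$. By \eqref{eq:det},
\begin{equation}\label{eq:ka}
\EX\big\|\EX[A\mid m]\big\|_{(\tau)}^2=\sum_{a=0}^J\tau^{2a}\,\EX k_a,\qquad\text{where}\quad\sum_{a\ge0}k_a\omega^a=\det(I-\omega M\tilde M^*)^{-1/2}.
\end{equation}
Put $\xi=|\tr(M\tilde M^*)|$ and $\mu=\|M\|\|\tilde M\|$. When $|\omega|\mu\le1/2$, expansion of the logarithm bounds the modulus of the generating function by $\exp(|\omega|\xi/2+d|\omega|^2\mu^2/2)$. For $1\le a\le J$, Cauchy's estimate on the circle of radius $\min\{a/\xi,\sqrt{a/d}/\mu\}$ gives
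\begin{equation}\label{eq:kabound}
|k_a|\le(e/a)^a\big(\xi^a+(\mu\sqrt{dJ})^a\big).
\end{equation}

Let $\kappa=R^2(1+b/d)$, so that $\kappa\le2\Lambda d^{\delta/100}$. The real and imaginary parts of $(X_0+\mathrm iX')^\top(X_0+\mathrm iX')$ are each a difference of two standard Wishart matrices with the same mean. By (F2), $\EX\|M\|^{2a}\le(C\kappa)^a$. The same holds for $\tilde M$, and so $\EX\mu^a\le(C\kappa)^a$.

For a fixed matrix $\tilde M$, and under the unconditional law of $M$, the trace $\tr(M\tilde M^*)$ is a centered quadratic form in $(X_0,X')$. By (F3) and $s\le d^2$, its $L^q$ norm for $q\ge s$ is at most
\[
\frac{CR}d\,\|\tilde M\|\big(\sqrt{qbd}+q\big)\le C\,\frac qs\,\sqrt{\kappa s}\,\|\tilde M\|.
\]
Choose $q=s+\log_2(1/\PR(m))$. Conditioning on the value $m$ increases an $L^q$ norm by a factor of at most $\PR(m)^{-1/q}\le2$. Since $a\le q$,
\[
\EX[\xi^a\mid m,\tilde M]\le\big(C(q/s)\sqrt{\kappa s}\,\|\tilde M\|\big)^a.
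\]
There are at most $2^s$ values of $m$, so $\PR(q>2s+t)\le2^{-t}$. As $2a\le s$, this gives $\EX(q/s)^{2a}\le C^a$. By the Cauchy--Schwarz inequality, $\EX\xi^a\le(C\kappa\sqrt s)^a$.

Both $\sqrt s$ and $\sqrt{dJ}$ are at most $d^{1-\delta/6}$. Thus \eqref{eq:kabound} yields $\EX|k_a|\le(C\kappa d^{1-\delta/6})^a/a!$. By \eqref{eq:par}, $C\kappa d^{-\delta/6}\le N^{-4}$ for large $d$. Substitute in \eqref{eq:ka}.
\end{proof}

\subsection{Calculations for $Q$}

Put $\alpha=32bR^2/d$, so that $\alpha\le64\Lambda/N=o(1)$.

\begin{lem}\label{lem:Q}
If $\sqrt{\Lambda J/d}\le\tau\le1$, then
\[
\EX\big[\|Q\|_{(\tau)}^2\mid\cF_{t-1}\big]\le\exp\Big(\frac{C(J+\Lambda)}N+32\alpha^2d\tau^2\Big)\,\|\hat f_{t-1}\|_{((1+4\alpha)\tau)}^2.
\]
\end{lem}
\begin{proof}
Condition on $\cF_{t-1}$, and write $f=f_{t-1}$ and $y=\sqrt\tau\zeta$. Let the batch have $b'\le b$ rows. Consider the inner product of the factor $\cW\{\cdots\}$ in $Q$ at two real vectors $g,g'$. By \eqref{eq:det}, it is obtained by truncating each of the two series in
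\[
\Big(1-\frac{16R^2}{d^2}|y|^2\,g\cdot g'\Big)^{-b'}\Big(1-\frac{16R^2}{d^2}(g\cdot g')^2\Big)^{-b'/2}
\]
after the term of index $J$. Put $P_k(y)=\EX_g[f(g+y)g^{\otimes k}]$. Since $(b')_i\le(2b)^i$ for $i\le J$,
\[
\EX\|Q\|_{(\tau)}^2\le\sum_{i,j\le J}\frac{(\alpha/d)^{i+j}}{i!\,j!}\,\EX_y\big[|y|^{2i}\,|P_{i+2j}(y)|^2\big].
\]
Each $P_k$ has degree at most $2J$. Its homogeneous parts remain orthogonal under the weight $|y|^{2i}$. On the part of degree $l$, this weight multiplies the squared norm by $\tau^i(d+l)_i\le(2d\tau)^i$. Set
\[
\Gamma(\sigma)=\sum_{k\ge0}\frac{\sigma^k}{k!}\,\EX_y|P_k(y)|^2,\qquad\sigma_0=2\alpha\tau.
\]
Summation over $i$ gives
\begin{equation}\label{eq:Qsum}
\EX\|Q\|_{(\tau)}^2\le\sum_{j=0}^J\frac{(\alpha/d)^j}{j!}\,\Gamma^{(2j)}(\sigma_0).
\end{equation}

We next bound $\Gamma$. Let $\zeta'$ be an independent copy of $\zeta$. Since $\EX_g[f(g+y)e^{a\cdot g}]=e^{a^2/2}\hat f(y+a)$,
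\[
\Gamma(\sigma)=\EX\big|\EX_g[f(g+y)e^{\sqrt\sigma\,\zeta'\cdot g}]\big|^2=\EX\big|\hat f(y+\sqrt\sigma\zeta')\,e^{\sigma\zeta'\cdot\zeta'/2}\big|^2.
\]
Apply Lemma~\ref{lem:wick}(b) in the variable $\zeta'$ with $\epsilon=1/2$, and then \eqref{eq:det}. For $\sigma\le1/4$ we obtain
\begin{equation}\label{eq:Gamma}
\Gamma(\sigma)\le(1-4\sigma^2)^{-d/2}\,\|\hat f\|_{(\tau+2\sigma)}^2\le e^{4d\sigma^2}\|\hat f\|_{(\tau+2\sigma)}^2.
\end{equation}
Let $D=e^{8d\sigma_0^2}\|\hat f\|_{(\tau+2\sigma_0)}^2$. The term $j=0$ of \eqref{eq:Qsum} is at most $D$. For $1\le j\le J$, take $\sigma_j=\min\{j\tau/J,\sqrt{j/d}\}$, so that $\sigma_0+\sigma_j\le1/4$. Since $\hat f$ has degree at most $2J$, \eqref{eq:Gamma} gives
\[
\Gamma(\sigma_0+\sigma_j)\le e^{8d\sigma_j^2}(1+2\sigma_j/\tau)^{2J}D\le e^{12j}D.
\]
The coefficients of $\Gamma$ are nonnegative, so $\Gamma^{(2j)}(\sigma_0)\le(2j)!\,\sigma_j^{-2j}\,\Gamma(\sigma_0+\sigma_j)$. The $j$-th term of \eqref{eq:Qsum}, divided by $D$, is therefore at most
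\[
\Big(\frac{C\alpha j}{d\sigma_j^2}\Big)^j\le\Big(\frac{C\alpha J^2}{jd\tau^2}\Big)^j+(C\alpha)^j\le\frac{(CJ/N)^j}{j!}+(C\Lambda/N)^j.
\]
The last step uses $d\tau^2\ge\Lambda J$. The whole sum is at most $e^{C(J+\Lambda)/N}D$, as claimed.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coef}]
Given $\cF_{t-1}$ and $X_1,X_2,X_3$, the polynomial $Q$ is fixed, and the next state is a function of $X_0$ with at most $2^s$ values. So Lemma~\ref{lem:A} applies to $\bar A=\EX[A\mid\cF_t,X_1,X_2,X_3]$. Let $\tau'=\tau/(1-1/N)$. By \eqref{eq:rec}, Jensen's inequality and Lemma~\ref{lem:wick}(b),
\[
\EX\|\hat f_t\|_{(\tau)}^2\le\EX\big[\|\bar A\|_{(N\tau)}^2\|Q\|_{(\tau')}^2\big]\le e^{d\tau^2/N^2}\,\EX\|Q\|_{(\tau')}^2.
\]
Define $\tau_N=\sqrt{\Lambda J/d}$ and $\tau_{t-1}=(1+4\alpha)\tau_t/(1-1/N)$. Then $\tau_0\le e^{C\Lambda}\tau_N$. If $c_1$ is small enough, this implies
\[
\tau_0\le\tau_*\qquad\text{and}\qquad\Lambda^2d\tau_0^2\le NJ.
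\]
Lemma~\ref{lem:Q} now gives
\[
\EX\|\hat f_t\|_{(\tau_t)}^2\le e^{C(J+\Lambda)/N}\,\EX\|\hat f_{t-1}\|_{(\tau_{t-1})}^2.
\]
Iterate over the $N$ batches. By (F1), $\|\hat f_0\|_{(\tau_0)}\le\|f\|_{L^{1+\tau_*}}$. The lemma follows from \eqref{eq:cauchy}.
\end{proof}

\section{Main Results}

\subsection{Dependence on One Eigenvalue}

\begin{thm}[Representation of the acceptance probability]\label{thm:poly}
For $\delta\in(0,1)$ there is $c_\delta>0$ such that the following holds for large $d$. Let $d^{1-\delta/100}\le n\le d^3$ and $r=c_\delta\sqrt{d\log d/n}$. Consider a one-pass algorithm with at most $d^{2-\delta}$ bits. Let $F(\theta)$ be the probability that it accepts $n$ samples of $N(0,I-\theta uu^\top)$, averaged over $u$. Then there are numbers $F_j$ with $|F_j|\le d\,r^{-j}$ such that
\[
\Big|F(\theta)-\sum_{0\le j\le d^{1-\delta/3}}F_j\theta^j\Big|\le d^{-10}\qquad\text{for }0\le\theta\le\min\{r/2,\,1-d^{-\delta/12}\}.
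\]
\end{thm}
\begin{proof}
The conclusion is preserved by averaging, so fix the random seed. Let $\phi$ be the indicator of acceptance. Take $r=e^{-C}R$, with $C$ as in Lemma~\ref{lem:coef}, and take $c_1$ so small that $e^{C\Lambda}\le d$. That lemma bounds $F_j=(-1)^j\EX[\phi\cL_j(X,u)]$ as required. The case $\theta=0$ is exact, so assume $\theta>0$.

Let $X_{<t}$ and $X_{>t}$ consist of the rows before and after $x_t$. Put $\mathcal P_t=\sum_{j\le K}(-\theta)^j\cL_j(X_{>t},u)$, so that $\mathcal P_n=1$. The remainder telescopes:
\[
F(\theta)-\sum_{j\le K}F_j\theta^j=\sum_{t=1}^n\EX\big[\phi\,L_u(X_{<t})\,\big(L_u(x_t)\mathcal P_t-\mathcal P_{t-1}\big)\big].
\]
By \eqref{eq:series} and factorization over rows,
\[
L_u(x_t)\mathcal P_t-\mathcal P_{t-1}=\sum_{j\le K}(-\theta)^j\,w_j(x_t,u)\,\cL_j(X_{>t},u),\qquad w_j=\sum_{i>K-j}(-\theta)^i\cL_i(x_t,u).
\]
For every $u$ we have $\|w_j(\cdot,u)\|_{L^2}\le\theta^{K-j}/(1-\theta)$.

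The output depends on $X_{<t}$ only through the state $m_{t-1}$. We may therefore replace $L_u(X_{<t})$ by the function $f(m_{t-1},u)$ of Lemma~\ref{lem:lik}. Since $\theta\le R$, the number $l$ in that lemma is at most $1+2\Lambda/c_0$. Thus $2^{-l}\ge\tau_*$ if $c_1$ is small enough.

Condition on $m_{t-1}$ and $x_t$. Apply Lemma~\ref{lem:coef} to the rest of the algorithm, with the function $u\mapsto f(m_{t-1},u)w_j(x_t,u)$. As $x_t$ is independent of $(m_{t-1},u)$, the expected $L^{1+\tau_*}$ norm of this function is at most $e^{C\sqrt s}\theta^{K-j}/(1-\theta)$. The term indexed by $(t,j)$ is then bounded by
\[
d\,(\theta/r)^j\,\frac{\theta^{K-j}}{1-\theta}\,e^{C\sqrt s}\le d^2\exp\big(Cd^{1-\delta/2}-Kd^{-\delta/12}\big).
\]
There are at most $d^4$ terms, and $Kd^{-\delta/12}\asymp d^{1-5\delta/12}$. Their sum is below $d^{-10}$ for large $d$.
\end{proof}

\begin{lem}\label{lem:lower}
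For $\delta\in(0,1)$ there is $c_\delta>0$ such that the following holds for large $d$. Let $d^{1-\delta/200}\le n\le d^2$, and let
\[
r=c_\delta\sqrt{d\log d/n},\qquad0<\eta\le\min\{r/2,\,1-d^{-\delta/25}\},\qquad k=\Big\lceil\frac{3\log d}{\log(r/\eta)}\Big\rceil.
\]
Let $\psi$ be continuous on $[0,1]$, and put $\cE=\cE_k(\psi;[1-\eta,1])$. Assume that the oscillation of $\psi$ on $[1-\eta,1]$ is at most $d^{1/4}\cE$. Then every one-pass estimator of $d^{-1}\tr\,\psi(S)$ with at most $d^{2-\delta}$ bits has worst-case mean absolute error at least $\cE/10$ over $0\preceq S\preceq I$.
\end{lem}
\begin{proof}
By (F5), there are laws $\nu_0,\nu_1$ on $[0,\eta]$ with the same first $k$ moments, under which the means of $\psi(1-\theta)$ differ by $2\cE$. Let $u_1,\dots,u_{\lfloor d/2\rfloor}$ be a uniformly random orthonormal system, and put
\[
S=I-\sum_{i\le d/2}\theta_iu_iu_i^\top.
\]
Under hypothesis $a\in\{0,1\}$, the $\theta_i$ are drawn independently from $\nu_a$.

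Pass from one hypothesis to the other by changing the law of one $\theta_i$ at a time. At step $i$, condition on all $(\theta_j,u_j)$ with $j\ne i$. Let $V$ be the orthogonal complement of these $u_j$. Its dimension $d'$ lies in $[d/2,d]$, and $u_i$ is uniform on its unit sphere. The components of the samples in $V$ have law $N(0,I_V-\theta_iu_iu_i^\top)$. The components in $V^\perp$ are independent of those and of $(\theta_i,u_i)$, so they can be included in the random seed.

Any one-pass test thus becomes an algorithm as in Theorem~\ref{thm:poly}, in dimension $d'$ and with $\delta/2$ in place of $\delta$. Choose $c_\delta$ so that our $r$ is at most the radius given there. The step changes the acceptance probability by at most
\[
d\sum_{j>k}(\eta/r)^j+2(d/2)^{-10}\le2d^{-2}.
\]
The acceptance probabilities under the two hypotheses therefore differ by at most $1/d$.

The means of $d^{-1}\tr\,\psi(S)$ under the two hypotheses differ by $(1-o(1))\cE$. Its standard deviation under each is at most $d^{-1/4}\cE$. Suppose an estimator had error below $\cE/10$, and compare its output with the midpoint of the two means. By the inequalities of Markov and Chebyshev, this one-pass test would err with probability at most $1/4+o(1)$ under each hypothesis. This is a contradiction.
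\end{proof}

\subsection{An Estimator and Its Variance}

Let $1\le k\le\min\{n,d\}$. Let $\hat S_1,\dots,\hat S_k$ be the sample covariances of consecutive batches of $b=\lfloor n/k\rfloor$ samples. Draw $v_0$ uniformly from $\{-1,1\}^d$, and set
\begin{equation}\label{eq:est}
v_1=(I-\hat S_1)v_0,\qquad v_j=2(I-\hat S_j)v_{j-1}-v_{j-2},\qquad\hat t_j=d^{-1}v_0^\top v_j.
\end{equation}
The samples occur in time order in every term of $\hat t_j$. Its average over $v_0$ is a constant plus a weighted sum of the increasing cycle products in \eqref{eq:KV}.

\begin{lem}\label{lem:var}
Let $\|S\|\le1$ and $n\le d^2$. The estimator $\hat t_j$ is unbiased for $t_j=d^{-1}\tr\,T_j(I-S)$, and
\[
\operatorname{Var}(\hat t_j)\le\frac2d\Big(1+\frac{8d}b\Big)^j.
\]
There is $c_\delta>0$ such that, if $k\le c_\delta/\varrho(n,d)$, a one-pass algorithm with $C_0d\log d$ bits estimates $t_1,\dots,t_k$ simultaneously, each with mean squared error at most $Cd^{-1+\delta/4}$.
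\end{lem}
\begin{proof}
Put $\xi_1=(S-\hat S_1)v_0$ and $\xi_i=2(S-\hat S_i)v_{i-1}$ for $i\ge2$. Solving the recursion gives
\[
v_j=T_j(I-S)v_0+\sum_{i=1}^jU_{j-i}(I-S)\xi_i.
\]
The $\xi_i$ are martingale differences. For fixed $v$, the covariance of $\hat S_iv$ is $b^{-1}((v^\top Sv)S+Svv^\top S)$. So the conditional covariance of $\xi_i$ is at most $8b^{-1}|v_{i-1}|^2S$. Also $xU_l(1-x)^2\le1$ on $[0,1]$. The $i$-th summand therefore has conditional covariance at most $8b^{-1}|v_{i-1}|^2I$. It follows that
\[
\EX|v_j|^2\le d+\frac{8d}b\sum_{i<j}\EX|v_i|^2,\qquad\operatorname{Var}(v_0^\top v_j)\le2d+\frac{8d}b\sum_{i<j}\EX|v_i|^2.
\]
Induction gives $\EX|v_j|^2\le d(1+8d/b)^j$, and the variance bound follows.

Let $x=\sqrt{d\log d/n}$ and $k\le c_\delta\log d/\log(1+x)$. Then $8d/b\le16c_\delta x^2/\log(1+x)$. Treating $x\le1$ and $x>1$ separately, we find $k\log(1+8d/b)\le2c_\delta\log d$ for $c_\delta\le1/32$. Take $c_\delta\le\delta/32$.

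The algorithm stores $v_0,v_{j-2},v_{j-1}$, the completed $\hat t_i$, and a running sum for $v_j$ that is updated with each sample. Round every update to a multiple of $d^{-10}$, randomly and without bias. This adds to $\xi_i$ an uncorrelated centered term with covariance at most $nd^{-20}I$. Since $\|U_l(I-S)\|\le l+1\le d$, the terms $d$ and $2d$ above change by $o(1)$. If a stored number exceeds $d^{10}$ in absolute value, stop and return zeros. Every stored number has second moment at most $d^5$, so this has probability $O(d^{-10})$. The state consists of $O(d)$ numbers of $O(\log d)$ bits each.
\end{proof}

\subsection{The Minimax Errors}

\begin{thm}[Spectrum]\label{thm:spec}
There is an absolute constant $C_0$ such that, for every $\delta\in(0,1)$, all $d\ge d_0(\delta)$, $1\le n\le d^{2-\delta}$ and $C_0d\log d\le s\le d^{2-\delta}$,
\[
\cR(n,d,s)\asymp_\delta\frac{\log\big(1+\sqrt{d\log d/n}\,\big)}{\log d}.
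\]
\end{thm}
\begin{proof}
\emph{Upper bound.} Take $k=\lfloor c_\delta/\varrho\rfloor$, with $c_\delta$ as in Lemma~\ref{lem:var}. If $k=0$, the trivial bound $\cR\le1$ suffices. Otherwise $n\ge\sqrt d$ and $k\le\min\{n,d\}$, so the lemma applies. Return a sorted vector $\hat\lambda\in[0,1]^d$ minimizing
\[
\sum_{j=1}^kj^{-2}\Big(\hat t_j-\frac1d\sum_iT_j(1-\hat\lambda_i)\Big)^2.
\]
The true spectrum is a candidate. By the triangle inequality and (F7), the expected error is at most $C/k+Cd^{-1/2+\delta/8}$. This is $O_\delta(\varrho)$, because $n\le d^{2-\delta}$ implies $\varrho\ge c\,d^{-1/2+\delta/2}/\log d$.

\emph{Lower bound.} We have $\varrho\asymp_\delta1$ for $n\le\lceil d^{1-\delta/200}\rceil$. By monotonicity, we may assume $n\ge d^{1-\delta/200}$. In Lemma~\ref{lem:lower}, take $\eta=\min\{r,1\}/2$ and $\psi(x)=|x-1+\eta/2|$. By (F6),
\[
\cE\asymp\frac\eta k\asymp\frac{\min\{r,1\}\log(2\max\{r,1\})}{\log d}\asymp_\delta\varrho.
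\]
The oscillation condition holds because $k\le C\log d$. Since $\psi$ is $1$-Lipschitz, an estimator of the spectrum yields an estimator of $d^{-1}\tr\,\psi(S)$ with no larger error. Hence $\cR\ge\cE/10$.
\end{proof}

\begin{thm}[Schatten norms]\label{thm:schatten}
Let $\delta\in(0,1)$, and let $p>0$ not be an even integer. There is $c_\delta>0$ such that, for all $d\ge d_0(\delta,p)$, $1\le n\le c_\delta d\log d$ and $C_0d\log d\le s\le d^{2-\delta}$,
\[
\cR_p(n,d,s)\asymp_{\delta,p}\varrho(n,d)^p.
\]
\end{thm}
\begin{proof}
\emph{Upper bound.} Choose $k$ as in the preceding upper bound. We may again assume $k\ge1$, and now $k\le C\log d$. By (F6), some polynomial $\sum_{j\le k}a_jT_j(1-x)$ approximates $x^{p/2}$ on $[0,2]$ within $C_pk^{-p}$. It is bounded by $C_p$ there, so $|a_j|\le C_p$. With $\hat t_0=1$, the estimator $\sum_ja_j\hat t_j$ has error at most $C_p(k^{-p}+kd^{-3/8})=O_{\delta,p}(\varrho^p)$.

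\emph{Lower bound.} As before, assume $n\ge d^{1-\delta/200}$. If $c_\delta$ is small, then $r\ge2$ in Lemma~\ref{lem:lower}. We may then take $\eta=1-d^{-\delta/25}$, which gives $k\asymp_\delta1/\varrho$ and $k\le C\log d$. Let $\psi(x)=x^{p/2}$. The increasing affine map of $[0,1]$ onto $[1-\eta,1]$ moves each point by at most $d^{-\delta/25}$. By (F6),
\[
\cE\ge\cE_k(\psi;[0,1])-C_pd^{-\delta\min\{1,p/2\}/25}\ge c_pk^{-p}.
\]
The oscillation condition holds, and Lemma~\ref{lem:lower} completes the proof.
\end{proof}

We do not determine $\cR_p$ for larger $n$. Our last result shows that the restriction on memory cannot be removed from Theorem~\ref{thm:schatten}.

\begin{prop}\label{prop:full}
Let $p,\gamma>0$ and $n\ge\gamma d\log d$. There is $c_\gamma>0$ such that, for large $d$, an estimator with access to all the samples estimates $d^{-1}\|B\|_p^p$ with mean absolute error at most $C_pd^{-c_\gamma}$ whenever $\|B\|\le1$.
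\end{prop}
\begin{proof}
The samples span the range of $S$ almost surely. We work in that range, where $S$ is invertible. Let $\hat S_0$ be the sample covariance of half the samples. Let $\hat S_1,\dots,\hat S_k$ use $d$ further samples each, where $k=\lfloor\gamma'\log d\rfloor$ and $\gamma'\le\gamma/3$. Put
\[
H=\hat S_0^{-1/2}S\hat S_0^{-1/2}-I,\qquad H_i=\hat S_0^{-1/2}\hat S_i\hat S_0^{-1/2}-I.
\]
By (F2), $\|H\|\le1/4$ with probability at least $1-2e^{-d/2}$. Condition on such an $\hat S_0$. The $H_i$ are then independent, with mean $H$ and $\EX\|H_i\|^2\le C$.

For complex $M$ with $\|M\|<1$, the matrix $\hat S_0^{1/2}(I+M)\hat S_0^{1/2}$ has norm at most $3$ and spectrum in the open right half-plane. The trace of its power $p/2$, divided by $d$, is thus holomorphic in $M$ and bounded by $C_p$. Its value at $H$ is $d^{-1}\|B\|_p^p$. Write its Taylor series as $\sum_jG_j(M,\dots,M)$, with symmetric multilinear forms $G_j$. Cauchy's estimate gives $|G_j(M,\dots,M)|\le C_p\|M\|^j$, and polarization gives $\|G_j\|\le C_pe^j$.

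The estimator $\sum_{j\le k}G_j(H_1,\dots,H_j)$ has bias at most $C_p4^{-k}$. A linear form $\tr(DH_i)$ with $\|D\|_1\le1$ has variance at most $C/d$. By the Efron--Stein inequality, the $j$-th summand has variance at most $C_p^2C^j/d$. After the estimator is clipped to $[0,1]$, its error is at most $C_p(4^{-k}+C^kd^{-1/2})+2e^{-d/2}$. Choose $\gamma'$ small.
\end{proof}

\end{document}
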